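\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\lip}{\mathtt{1Lip}}
\newcommand{\dgh}{d_{\mathrm{GH}}}
\DeclareMathOperator{\dis}{dis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Asymptotically Sharp Gromov--Hausdorff Stability\\ of the Finite-Horizon Capture Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Lion and Man game with equal top speeds, a finite horizon $T$, and any finite number of lions. For one lion and $0<\varepsilon<\alpha^2<1$, Yufereva showed that a capture radius $\alpha$ grows by at most $(20T+8)\sqrt{\varepsilon}$ when a compact geodesic space is replaced by another one at Gromov--Hausdorff distance at most $\varepsilon$. We lower this loss to $\sqrt{8T\varepsilon+4\varepsilon^2}$ and remove the restrictions on $\alpha$ and $\varepsilon$. We also prove that the new bound is optimal up to an additive $10\varepsilon$. For each horizon, capture radius and number of lions, we construct one compact geodesic space that has, for every $\varepsilon$, an $\varepsilon$-perturbation with loss at least $\sqrt{8T\varepsilon}-8\varepsilon$. Hence the worst-case error of approximation by finite metric graphs is $\sqrt{8T\varepsilon}+O(\varepsilon)$. For the infinite horizon, we show that the capture radius of one lion is discontinuous.
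\end{abstract}

\section*{Introduction}

In the Lion and Man game, a pursuer and an evader move with the same top speed. The rules need nothing but a metric, and the game has been studied in general metric spaces both in continuous time \cite{blw} and as a version of Cops and Robber \cite{georg,mohar}. We say that $\alpha$-capture occurs when a pursuer comes within distance $\alpha$ of the evader. The best radius $\alpha$ that can be guaranteed by a time $T$ is an invariant of the space. We ask how fast this invariant can change when the space is perturbed.

The closest earlier work is that of Yufereva \cite[Theorem~1]{yuf}. She proved that, for compact geodesic spaces at Gromov--Hausdorff distance at most $\varepsilon$, where $0<\varepsilon<\alpha^2<1$, one lion's $\alpha$-capture by the time $T$ in one space gives $\bigl(\alpha+(20T+8)\sqrt\varepsilon\bigr)$-capture by the time $T$ in the other. By changing the unit of length, one can at best reduce this loss to $\sqrt{640\,T\varepsilon}$, and only when the restrictions permit. Related stability questions for Hamilton--Jacobi equations are treated in \cite{makida,mn}. For the capture radius, we know of no better upper estimate and of no lower estimate.

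We determine the worst possible loss, including its leading constant:

\smallskip\noindent
{\it If two compact geodesic spaces are at Gromov--Hausdorff distance at most $\varepsilon$, then their optimal capture radii for $k$ lions and a finite horizon $T$ differ by at most $\sqrt{8T\varepsilon+4\varepsilon^2}$. For all $k$, $T$ and $\varepsilon$, there are such spaces whose radii differ by at least $\sqrt{8T\varepsilon}-8\varepsilon$.}
\smallskip

In the examples, one lion suffices in the first space, while $k$ lions with unlimited time suffer the stated loss in the second. Moreover, the first space does not depend on $\varepsilon$.

The upper estimate keeps the plan of \cite{yuf}, which is akin to the guidance method of Krasovskii and Subbotin \cite{ks}: the lions simulate a game in the other space and follow its pursuers. What is new is that the two games run on different clocks, with steps growing in arithmetic progression. Most of our work goes into the lower estimate. It uses a tower of tori of growing dimension that carries two close metrics. With one of them Man keeps his distance forever, and with the other he is caught. The lowest floor of the tower is an $\ell_1$-cylinder with one end collapsed. Capped cylinders were used earlier to protect an evader by Mohar \cite{mohar} and Georgakopoulos \cite{georg}. Our pursuit strategy is a variant of the classical rule of staying on Man's radius. Both this rule and coordinatewise play in $\ell_\infty$-products can be found in \cite{blw}.

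Section~\ref{sec-pre} fixes the terminology. The theorems and their consequences are stated in Section~\ref{sec-res} and proved in Section~\ref{sec-proofs}.

\section{Preliminaries}\label{sec-pre}

\subsection{Lion and Man game}

We use the rules of \cite{yuf}, but allow $k\ge1$ lions and zero capture radius. For a metric space $(X,\rho)$, let $\lip(X)$ be the set of 1-Lipschitz curves $[0,\infty)\to X$. A \emph{strategy} of $k$ lions with initial positions $L^1_0,\dots,L^k_0$ assigns to each trajectory $M\in\lip(X)$ of Man curves $L^1,\dots,L^k\in\lip(X)$ with $L^j(0)=L^j_0$. It must be \emph{non-anticipative}: for every $\tau\ge0$, the restrictions $L^j|_{[0,\tau]}$ depend only on $M|_{[0,\tau]}$.

\begin{definition}
Let $\alpha\ge0$ and $T\in(0,\infty]$. We say that \emph{$k$ lions have $\alpha$-capture by the time $T$} in $X$ if, from any initial positions, they have a strategy such that
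\[
\inf_{t\in[0,T)}\ \min_{1\le j\le k}\rho\bigl(L^j(t),M(t)\bigr)\le\alpha\qquad\text{for all }M\in\lip(X).
\]
The \emph{capture radius} $r_k(X,T)\in[0,\infty]$ is the infimum of all such $\alpha$.
\end{definition}

For finite $T$, the infimum over $[0,T)$ equals the minimum over $[0,T]$. So for $k=1$ this is the existence of $(X,\rho,\alpha,T)$-winning strategies in the sense of \cite{yuf}. The radius $r_k(X,T)$ is non-increasing in $k$ and in $T$. From now on, the letter $T$ denotes a finite horizon.

\subsection{Basic notation}

\begin{itemize}
\item A metric space is \emph{geodesic} if any two points are joined by a curve whose length equals their distance. Every compact length space is geodesic \cite[Section~2.5]{bbi}.
\item $C_a=\mathbb R/2a\mathbb Z$ is the circle of diameter $a>0$, with the arc distance $|x-y|$. The space $C_0$ is a point.
\item $U\oplus V$ is the product of two spaces with the sum of their metrics.
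\item The power $V^k$ and the product $\prod_n V_n$ carry the supremum metric. We take infinite products only of compact spaces whose diameters tend to zero, and such products are compact.
\end{itemize}
These products are geodesic whenever the factors are: one runs along constant-speed shortest paths in all coordinates at once.

\subsection{Distance between metric spaces}

A \emph{correspondence} between $(X,\rho_X)$ and $(Y,\rho_Y)$ is a set $\mathcal R\subset X\times Y$ that projects onto both factors. Its \emph{distortion} is
\[
\dis\mathcal R=\sup\bigl\{|\rho_X(x,x')-\rho_Y(y,y')| : (x,y),(x',y')\in\mathcal R\bigr\}.
\]
We use the following known facts about the Gromov--Hausdorff distance $\dgh$.

\begin{lemma}\label{lem-gh}
\begin{enumerate}
\item For any metric spaces, $\dgh(X,Y)=\frac12\inf_{\mathcal R}\dis\mathcal R$ \cite[Theorem~7.3.25]{bbi}.
\item If $X$ and $Y$ are compact, this infimum is attained \cite{cm,iit}.
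\item Every compact geodesic space is a Gromov--Hausdorff limit of finite connected metric graphs \cite[Proposition~7.5.5]{bbi}.
\end{enumerate}
\end{lemma}

In particular, two metrics on one set that differ by at most $\delta$ give spaces at distance at most $\delta/2$.

\section{Results}\label{sec-res}

Put
\[
\Delta(T,\varepsilon)=\sqrt{8T\varepsilon+4\varepsilon^2}.
\]

\begin{theorem}\label{th-upper}
Let $T>0$, $\varepsilon>0$ and $k\ge1$, and let $X$ and $Y$ be geodesic spaces with $\dgh(X,Y)\le\varepsilon$. Then
\[
r_k(X,T)\le r_k(Y,T)+\Delta(T,\varepsilon).
\]
If both spaces are compact and $k$ lions have $\alpha$-capture by the time $T$ in $Y$, where $\alpha\ge0$, then they have $\bigl(\alpha+\Delta(T,\varepsilon)\bigr)$-capture by the time $T$ in $X$.
\end{theorem}

\begin{remark}
For $\varepsilon\le1$ we have $\Delta(T,\varepsilon)\le\sqrt{8T+4}\,\sqrt\varepsilon\le(2T+2)\sqrt\varepsilon$. So Theorem~\ref{th-upper} improves \cite[Theorem~1]{yuf} for all parameters allowed there. In the compact case, the strategy we construct looks at Man's position at most $1+\sqrt{T/(2\varepsilon)}$ times.
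\end{remark}

The next theorem shows that neither the square root nor the constant $\sqrt8$ can be improved, whatever $\alpha$, $T$ and $k$ are.

\begin{theorem}\label{th-lower}
Let $T>0$, $\alpha\ge0$ and $k\ge1$. There is a compact geodesic space $Y$ with the following properties.
\begin{enumerate}
\item One lion has $\alpha$-capture by the time $T$ in $Y$, and $r_k(Y,T)=\alpha$.
\item For every $\varepsilon>0$, there is a compact geodesic space $X$ such that $\dgh(X,Y)\le\varepsilon$ and
\[
r_k(X,T)\ge r_k(X,\infty)\ge\alpha+\sqrt{8T\varepsilon}-8\varepsilon.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The space $Y$ is an infinite product, because it serves all $\varepsilon$ at once. For a single $\varepsilon$, the proof uses only a finite-dimensional part of it. The theorem concerns the worst case and does not exclude better rates for special classes of spaces.
\end{remark}

Together, the theorems give the modulus of continuity of the capture radius to within $10\varepsilon$. We do not determine the term of order $\varepsilon$.

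\begin{corollary}\label{cor-mod}
Let $\omega_k(T,\varepsilon)$ be the supremum of $|r_k(X,T)-r_k(Y,T)|$ over all compact geodesic spaces with $\dgh(X,Y)\le\varepsilon$. For all $T,\varepsilon>0$ and $k\ge1$,
\[
\max\bigl\{2\varepsilon,\ \sqrt{8T\varepsilon}-8\varepsilon\bigr\}\le\omega_k(T,\varepsilon)\le\sqrt{8T\varepsilon+4\varepsilon^2}.
\]
The ratio of the two bounds tends to $1$ both as $T/\varepsilon\to\infty$ and as $T/\varepsilon\to0$.
\end{corollary}

The application proposed in \cite{yuf} is to compute capture radii on approximating graphs. By Theorem~\ref{th-upper}, any graph within distance $\varepsilon$ of a compact geodesic space gives its radius with error at most $\Delta(T,\varepsilon)$. Nearly this error can occur for a fixed space.

\begin{corollary}\label{cor-graph}
Let $T$, $\alpha$, $k$ and $Y$ be as in Theorem~\ref{th-lower}. For every $\varepsilon>0$, there is a finite metric graph $G$ with $\dgh(G,Y)\le\varepsilon$ and
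\[
r_k(G,T)-r_k(Y,T)\ge\sqrt{8T\varepsilon}-9\varepsilon .
\]
\end{corollary}

Finally, stability fails without a bound on time.

\begin{corollary}\label{cor-inf}
There are geodesic metrics $d_\delta$, $\delta\ge0$, on the closed two-dimensional disc that induce its usual topology, satisfy $|d_\delta-d_0|\le\delta$, and have the following property. For each $\delta>0$, one lion has $0$-capture by the time $2+1/(2\delta)$, whereas for $d_0$ the radius $r_1(\cdot,\infty)$ is at least $1$. Thus $r_1(\cdot,\infty)$ is not continuous with respect to $\dgh$.
\end{corollary}

\section{Proofs}\label{sec-proofs}

Subsection~\ref{ss-clocks} prepares the proof of Theorem~\ref{th-upper}, which is given in Subsection~\ref{ss-upper}. Subsections~\ref{ss-towers}--\ref{ss-evasion} introduce the towers and the players' strategies in them. The last two subsections deduce Theorem~\ref{th-lower} and the corollaries.

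\subsection{Clocks}\label{ss-clocks}

A correspondence of distortion $\delta$ may lengthen a step of Man by $\delta$ on the way to the other space, and the lions' reply by another $\delta$ on the way back. We therefore make each step $2\delta$ longer than the previous one. Below, $s_i$ are the simulated times and $t_i$ are the real times.

\begin{lemma}\label{lem-clocks}
Let $T,\delta>0$. There are a positive integer $N\le1+\sqrt{T/\delta}$ and numbers
\[
0=s_0<s_1<\dots<s_N=T,\qquad 0=t_0\le t_1\le\dots\le t_N\le T
\]
such that the steps $\sigma_i=s_i-s_{i-1}$ satisfy
\begin{enumerate}
\item $t_i-t_{i-1}=\max\{\sigma_i-\delta,0\}$ for $1\le i\le N$;
\item $t_{i+1}-t_i=\sigma_i+\delta$ for $1\le i<N$;
\item $\sigma_i+\delta\le\sqrt{4T\delta+\delta^2}$ for $1\le i\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $N\ge1$ with $N(N-1)\delta<T\le N(N+1)\delta$, and put
\[
\sigma_i=T/N+(2i-N-1)\delta .
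\]
These numbers are positive and sum to $T$. Define $t_i$ by Item~1, so that $t_i\le s_i\le T$. Item~2 follows from $\sigma_{i+1}=\sigma_i+2\delta$. Since $|T/N-N\delta|\le\delta$, we get
\[
(\sigma_i+\delta)^2\le(T/N+N\delta)^2=4T\delta+(T/N-N\delta)^2\le4T\delta+\delta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th-upper}}\label{ss-upper}

Let $\mathcal R\subset X\times Y$ be a correspondence with $\dis\mathcal R\le\delta$, where $\delta>0$, and let $k$ lions have $\alpha$-capture by the time $T$ in $Y$. We show that they have $\bigl(\alpha+\sqrt{4T\delta+\delta^2}\bigr)$-capture by the time $T$ in $X$. This proves both assertions, because Lemma~\ref{lem-gh} allows any $\delta>2\varepsilon$, and allows $\delta=2\varepsilon$ in the compact case.

Choose maps $f\colon X\to Y$ and $g\colon Y\to X$ with $(x,f(x))\in\mathcal R$ and $(g(y),y)\in\mathcal R$ for all $x$ and $y$. In each space, fix a shortest path for every ordered pair of points. Take $s_i$, $t_i$ and $\sigma_i$ from Lemma~\ref{lem-clocks}.

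\paragraph{The lions' strategy.} Let the lions start at $L_0^1,\dots,L_0^k$, and let $M\in\lip(X)$.
\begin{itemize}
\item Put $\tilde M(s_i)=f(M(t_i))$ for $0\le i\le N$. If $t_i=t_{i-1}$, the points $\tilde M(s_{i-1})$ and $\tilde M(s_i)$ coincide. Otherwise their distance is at most $t_i-t_{i-1}+\delta=\sigma_i$. Join consecutive points by the fixed paths at constant speed, and keep $\tilde M$ constant after $T$. Then $\tilde M\in\lip(Y)$.

\item Fix, independently of $M$, an $\alpha$-capturing strategy in $Y$ from the positions $f(L_0^j)$. Let $\tilde L^1,\dots,\tilde L^k$ be its reply to $\tilde M$. Put $p_0^j=L_0^j$ and $p_i^j=g(\tilde L^j(s_i))$ for $i\ge1$. Then $\bigl(p_i^j,\tilde L^j(s_i)\bigr)\in\mathcal R$ for all $i\ge0$, and hence
\[
\rho_X(p_{i-1}^j,p_i^j)\le\sigma_i+\delta=t_{i+1}-t_i\qquad(1\le i<N).
\]

\item The $j$th lion rests during $[0,t_1]$. For $1\le i<N$, he goes from $p^j_{i-1}$ to $p^j_i$ during $[t_i,t_{i+1}]$, along the fixed path at constant speed. He rests after $t_N$.
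\end{itemize}
The resulting curves $L^j$ are 1-Lipschitz, and $L^j(t_i)=p^j_{i-1}$ for $1\le i\le N$. The points $M(t_0),\dots,M(t_i)$ determine $\tilde M|_{[0,s_i]}$. Hence they determine $p_0^j,\dots,p_i^j$, and so the lions' motion up to the time $t_{i+1}$. Thus the strategy is non-anticipative.

\paragraph{Estimates.} There are $j$, $i\in\{1,\dots,N\}$ and $s\in[s_{i-1},s_i]$ with $\rho_Y\bigl(\tilde L^j(s),\tilde M(s)\bigr)\le\alpha$. At the real time $t_i\le T$, we have
\begin{align*}
\rho_X\bigl(L^j(t_i),M(t_i)\bigr)
&\le\delta+\rho_Y\bigl(\tilde L^j(s_{i-1}),\tilde M(s_i)\bigr)&&\text{as }\dis\mathcal R\le\delta\\
&\le\delta+(s-s_{i-1})+\alpha+(s_i-s)&&\text{as the curves are 1-Lipschitz}\\
&\le\alpha+\sqrt{4T\delta+\delta^2}&&\text{by Item 3 of Lemma~\ref{lem-clocks}.}
\end{align*}
This proves Theorem~\ref{th-upper}.\qed

\subsection{Towers}\label{ss-towers}

Fix an integer $n\ge1$ and numbers $H>0$ and $\delta\ge0$. Put
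\[
a=H/n,\qquad P=[0,H]\times(\mathbb R/2a\mathbb Z)^n,\qquad \nu(h)=\lceil h/a\rceil .
\]
We call $h$ the \emph{height} and $\nu(h)$ the \emph{floor} of a point $(h,x)\in P$. The \emph{tower} $W$ is the set obtained from $P$ by identifying $(h,x)$ with $(h,y)$ whenever $x_j=y_j$ for all $j\le\nu(h)$. We write $[h,x]$ for the class of $(h,x)$. So a point on the $m$th floor has $m$ circle coordinates, and there is a single point $o$ of height zero.

For $0\le i\le n$, a vector $z\in\mathbb R^n$, and points $x,y$ of the torus, let
\[
S_i(z)=\sum_{j=1}^i|z_j|,\qquad S_i(x,y)=\sum_{j=1}^i|x_j-y_j|\le ia .
\]
Put $\lambda_i=\delta/(ia+\delta)$ for $1\le i\le n$, and $\lambda_0=\lambda_1$. Then
\begin{equation}\label{eq-lambda}
1>\lambda_0\ge\lambda_1\ge\dots\ge\lambda_n\ge0,\qquad\lambda_iS_i(x,y)\le\delta .
\end{equation}
On the $m$th floor, we measure a velocity $(u,z)\in\mathbb R\times\mathbb R^n$ by the seminorm
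\[
F_m(u,z)=\max\Bigl\{|u|+(1-\lambda_m)S_m(z),\ \max_{0\le i\le m}(1+\lambda_i)S_i(z)\Bigr\}.
\]
For $\delta=0$ this is $|u|+S_m(z)$, so a player can climb only by giving up horizontal speed. For $\delta>0$, he can climb slowly even at top horizontal speed.

For a Lipschitz curve $\gamma(t)=(h(t),x(t))$ in $P$, defined on a compact interval, let
\[
\ell_\delta(\gamma)=\int F_{\nu(h(t))}\bigl(\dot h(t),\dot x(t)\bigr)\,dt .
\]
Let $d_\delta(p,q)$ be the infimum of $\ell_\delta(\gamma)$ over such curves from $p$ to $q$. This is a pseudometric on $P$.

\begin{lemma}\label{lem-tower}
The pseudometric $d_\delta$ induces a metric on $W$. The resulting space $W(n,H,\delta)$ is compact and geodesic, and it has the quotient topology. For $p=[h,x]$ and $q=[h',y]$, the following hold.
\begin{enumerate}
\item $d_0(p,q)=\inf\bigl\{h+h'-2b+S_{\nu(b)}(x,y) : 0\le b\le\min\{h,h'\}\bigr\}$.
\item $|d_\delta(p,q)-d_0(p,q)|\le\delta$.
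\item $|h-h'|\le d_\delta(p,q)$ and $d_\delta(p,o)=h$.
\item If $1\le m\le n$ and $d_\delta(p,q)<h-(m-1)a$, then $(1+\lambda_i)S_i(x,y)\le d_\delta(p,q)$ for all $i\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work in $P$, with $p=(h,x)$ and $q=(h',y)$. By \eqref{eq-lambda}, we have $F_0\le F_1\le\dots\le F_n$. So if $b$ is the least height on a curve $\gamma$ from $p$ to $q$, then
\begin{align}
\ell_\delta(\gamma)&\ge h+h'-2b+(1-\lambda_{\nu(b)})S_{\nu(b)}(x,y),\label{eq-A}\\
\ell_\delta(\gamma)&\ge(1+\lambda_i)S_i(x,y)\qquad\text{for all }i\le\nu(b).\label{eq-B}
\end{align}
Conversely, let $0\le b\le\min\{h,h'\}$. Descend vertically from $p$ to the height $b$, move all circle coordinates simultaneously from $x$ to $y$ along shortest arcs at constant speeds, and ascend to $q$. The value of $\ell_\delta$ on this curve is
\begin{equation}\label{eq-C}
h+h'-2b+\max_{i\le\nu(b)}(1+\lambda_i)S_i(x,y).
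\end{equation}
Let $D$ be the infimum in Item~1. From \eqref{eq-lambda}, \eqref{eq-A} and \eqref{eq-C} we obtain
\[
\max\{D-\delta,\ (1-\lambda_1)D\}\le d_\delta(p,q)\le\min\{D+\delta,\ 2D\}.
\]
This gives Items 1 and 2. It also shows that $d_\delta(p,q)=0$ if and only if $D=0$. Since $\nu$ is left-continuous, $D=0$ means precisely that $h=h'$ and $S_{\nu(h)}(x,y)=0$. Thus $d_\delta$ induces a metric on $W$.

As $D\le|h-h'|+S_n(x,y)$, the projection $P\to W$ is continuous. Since $P$ is compact, $W$ is compact and has the quotient topology. The projection of a Lipschitz curve $\gamma$ has $d_\delta$-length at most $\ell_\delta(\gamma)$. So $W$ is a length space, and therefore geodesic.

Item~3 follows from \eqref{eq-A} and \eqref{eq-C}. For Item~4, it suffices to consider curves from $p$ to $q$ with $\ell_\delta(\gamma)<h-(m-1)a$. By \eqref{eq-A} we have $h-b\le\ell_\delta(\gamma)$, so $b>(m-1)a$. Hence $\nu(b)\ge m$, and \eqref{eq-B} applies.
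\end{proof}

\subsection{Pursuit}\label{ss-pursuit}

\begin{lemma}\label{lem-pursuit}
Let $\delta>0$. From any initial position in $W(n,H,\delta)$, one lion has a strategy ensuring that $L(t)=M(t)$ for all
\[
t\ge T_0:=2H+\frac{H^2}{4\delta}\Bigl(1+\frac1n\Bigr).
\]
\end{lemma}

\begin{proof}
Lion will go to $o$ and then climb on a fixed schedule, staying directly below Man. Put
\[
w_m=\frac{2\lambda_m}{1+\lambda_m}=\frac{2\delta}{ma+2\delta}\qquad(1\le m\le n).
\]
Let $c(t)$ be the continuous increasing function that starts from $c(H)=0$ and crosses each interval $[(m-1)a,ma]$ with slope $w_m$. It reaches the value $H$ at the time
\[
H+\sum_{m=1}^n\frac{a(ma+2\delta)}{2\delta}=2H+\frac{a^2n(n+1)}{4\delta}=T_0 .
\]

Write $M(t)=[h(t),x(t)]$. The function $h$ is continuous by Item~3 of Lemma~\ref{lem-tower}. Since $h(H)\ge c(H)$ and $h(T_0)\le c(T_0)$, there is a first time $\tau\in[H,T_0]$ with $h(\tau)=c(\tau)$, and $h>c$ on $[H,\tau)$.

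During $[0,H]$, Lion descends to $o$ at unit speed and waits there. Afterwards he plays
\[
L(t)=[c(t),x(t)]\quad\text{for }H\le t\le\tau,\qquad L(t)=M(t)\quad\text{for }t\ge\tau .
\]
The first formula does not depend on the representative of $M(t)$, because $c(t)\le h(t)$. The pieces agree at the times $H$ and $\tau$. The restriction $M|_{[0,t]}$ determines whether $\tau\le t$, so the rule is non-anticipative.

It remains to show that $L$ is 1-Lipschitz on each nondegenerate interval
\[
I_m=\{t\in[H,\tau] : (m-1)a\le c(t)\le ma\}.
\]
We have $h>(m-1)a$ on all of $I_m$. Indeed, $h>c$ at its left endpoint, and $h\ge c>(m-1)a$ at its other points. So $x_1(t),\dots,x_m(t)$ are well defined on $I_m$. By Item~4 of Lemma~\ref{lem-tower} and the compactness of $I_m$,
\[
(1+\lambda_i)S_i\bigl(x(t),x(t')\bigr)\le|t-t'|\qquad(i\le m)
\]
whenever $t,t'\in I_m$ are sufficiently close. Hence these coordinates are Lipschitz, and $(1+\lambda_i)S_i(\dot x)\le1$ almost everywhere for $i\le m$. On $I_m$, the curve $L$ is the projection of the Lipschitz curve $\gamma=(c,x_1,\dots,x_m,0,\dots,0)$. Almost everywhere $\nu(c(t))=m$ and
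\[
F_m(\dot\gamma)\le\max\Bigl\{w_m+\frac{1-\lambda_m}{1+\lambda_m},\ 1\Bigr\}=1 .
\]
Therefore $d_\delta(L(t),L(t'))\le|t-t'|$ on $I_m$.
\end{proof}

\subsection{Evasion}\label{ss-evasion}

\begin{definition}\label{def-refuge}
Let $R\ge0$. A nonempty subset $A$ of a metric space $(V,\rho)$ is an \emph{$R$-refuge} if, for all $p\in V$ and $q\in A$ with $\rho(p,q)<R$, there is a 1-Lipschitz curve $\gamma\colon[0,R-\rho(p,q)]\to A$ such that
\[
\gamma(0)=q,\qquad\rho(p,\gamma(t))=\rho(p,q)+t\quad\text{for all }t.
\]
We call $\gamma$ a \emph{retreat} from $p$.
\end{definition}

\begin{lemma}\label{lem-refuge}
For $\alpha\ge0$, the space $C_\alpha$ has an $\alpha$-refuge, $W(n,H,0)$ has an $H$-refuge, and $W(n,H,0)\oplus C_\alpha$ has an $(H+\alpha)$-refuge.
\end{lemma}

\begin{proof}
The whole circle $C_\alpha$ is an $\alpha$-refuge: one retreats towards the antipode of $p$.

In $W(n,H,0)$, let $A$ be the set of points of height $H$. Take $p=[h,x]$ and $q=[H,y]$ with $d_0(p,q)<H$. Then $p\ne o$, so $h=(m-1)a+v$ with $m=\nu(h)\ge1$ and $0<v\le a$. The function $\varphi(b)=S_{\nu(b)}(x,y)-2b$ decreases on each floor, and $\varphi(ia)\le\varphi((i-1)a)$ for $1\le i\le n$. So its infimum over $[0,h]$ is attained at $b=h$ or at $b=(m-1)a$. By Item~1 of Lemma~\ref{lem-tower},
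\begin{equation}\label{eq-top}
d_0(p,[H,y])=H-h+S_{m-1}(x,y)+\min\bigl\{|x_m-y_m|,\ 2v\bigr\},
\end{equation}
and this formula holds for every $y$.

Move $y_1,\dots,y_{m-1}$, one after another and at unit speed, along shortest arcs to the antipodes of $x_1,\dots,x_{m-1}$. Then, if $|x_m-y_m|<v$, move $y_m$ away from $x_m$ at unit speed until $|x_m-y_m|=v$. This is a 1-Lipschitz curve in $A$. By \eqref{eq-top}, the distance from $p$ grows at unit rate along it, and the final distance is at least $H-h+(m-1)a+v=H$. Stopping when the distance equals $H$, we get a retreat.

In the sum, take $A\times C_\alpha$. First retreat in the tower if the distance there is below $H$. Then retreat in the circle if the distance there is below $\alpha$. The total distance grows at unit rate to at least $H+\alpha$, and we stop when it equals $H+\alpha$.
\end{proof}

\begin{lemma}\label{lem-evasion}
Let $(V,\rho)$ have an $R$-refuge. Let $X$ be a metric space with 1-Lipschitz maps $\iota\colon V^k\to X$ and $\pi=(\pi_1,\dots,\pi_k)\colon X\to V^k$ such that $\pi\circ\iota$ is the identity. Then $r_k(X,\infty)\ge R$.
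\end{lemma}

\begin{proof}
Let $A$ be the refuge. Fix the lions' initial positions, their strategy, and a number $\beta>0$. We construct $M=\iota(\mu^1,\dots,\mu^k)$, where $\mu^j$ is a 1-Lipschitz curve in $A$ that avoids the 1-Lipschitz curve $l^j=\pi_j\circ L^j$. We proceed by induction on $i\ge0$, maintaining
\begin{equation}\label{eq-inv}
\rho\bigl(l^j(i\beta),\mu^j(i\beta)\bigr)\ge R-\beta\qquad(1\le j\le k).
\end{equation}
By Definition~\ref{def-refuge}, we can choose $\mu^j(0)\in A$ at distance at least $R$ from $l^j(0)$.

Suppose that $M$ is defined on $[0,i\beta]$. By non-anticipation, the points $l^j(i\beta)$ are already determined. If $\mu^j(i\beta)$ is at distance at least $R$ from $l^j(i\beta)$, let $\mu^j$ rest until the time $(i+1)\beta$. Otherwise, let it follow a retreat from $l^j(i\beta)$ and then rest. By \eqref{eq-inv}, the retreat takes time at most $\beta$. In both cases, $\mu^j((i+1)\beta)$ is at distance at least $R$ from $l^j(i\beta)$, which gives \eqref{eq-inv} for $i+1$.

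Every $t\ge0$ lies within $\beta/2$ of some $i\beta$. Hence
\[
\rho_X\bigl(L^j(t),M(t)\bigr)\ge\rho\bigl(l^j(t),\mu^j(t)\bigr)\ge R-2\beta
\]
for all $t$ and $j$. Since $\beta$ is arbitrary, no strategy guarantees a radius smaller than $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-lower}}

\paragraph{The space $Y$.} For $n\ge1$, put
\[
\delta_n=\frac{T}{2n},\qquad q_n=1+\sqrt{\frac{n+3}{2}},\qquad H_n=\frac{T}{q_n}.
\]
Since $(n+1)/2=q_n^2-2q_n$, the time $T_0$ of Lemma~\ref{lem-pursuit} for the tower $W(n,H_n,\delta_n)$ is
\[
2H_n+\frac{H_n^2(n+1)}{2T}=T\Bigl(\frac2{q_n}+\frac{q_n^2-2q_n}{q_n^2}\Bigr)=T .
\]
The diameter of this tower is at most $2H_n$, which tends to zero. Therefore
\[
Z=\prod_{n\ge1}W(n,H_n,\delta_n)\qquad\text{and}\qquad Y=(Z\oplus C_\alpha)^k
\]
are compact geodesic spaces.

Each tower coordinate of a curve in $\lip(Y)$ is 1-Lipschitz. Let one lion apply Lemma~\ref{lem-pursuit} in all tower coordinates simultaneously and keep his $k$ coordinates in $C_\alpha$ fixed. This rule is non-anticipative. His trajectory is 1-Lipschitz, because the distance between two of its points is the supremum of the distances in the towers. At the time $T$, his position differs from Man's only in the copies of $C_\alpha$, so their distance is at most $\alpha$. Thus one lion has $\alpha$-capture by the time $T$, and $r_k(Y,T)\le\alpha$.

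For the reverse inequality, apply Lemmas~\ref{lem-refuge} and~\ref{lem-evasion} with $V=C_\alpha$. Here $\pi$ forgets the tower coordinates and $\iota$ sets them equal to $o$. This proves Item~1.

\paragraph{The space $X$.} Given $\varepsilon>0$, let $n=\lceil T/(4\varepsilon)\rceil$, so that $\delta_n\le2\varepsilon$. Let $Z'$ be obtained from $Z$ by replacing its $n$th factor with $W(n,H_n,0)$, and put
\[
X=(Z'\oplus C_\alpha)^k .
\]
This compact geodesic space has the same underlying set as $Y$. By Item~2 of Lemma~\ref{lem-tower}, the two metrics differ by at most $\delta_n$. Hence $\dgh(X,Y)\le\varepsilon$.

Now apply Lemmas~\ref{lem-refuge} and~\ref{lem-evasion} with $V=W(n,H_n,0)\oplus C_\alpha$. This time $\pi$ forgets the coordinates in all the other towers and $\iota$ sets them equal to $o$. We obtain
\[
r_k(X,\infty)\ge\alpha+H_n .
\]

\paragraph{Estimates.} Put $\theta=\sqrt{8\varepsilon/T}$. From $n\le T/(4\varepsilon)+1$ we get
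\[
\frac{n+3}2\le\theta^{-2}+2\le(\theta^{-1}+\theta)^2 .
\]
Since $(1-\theta)(1+\theta+\theta^2)=1-\theta^3\le1$, it follows that
\[
H_n\ge\frac{T\theta}{1+\theta+\theta^2}\ge T\theta(1-\theta)=\sqrt{8T\varepsilon}-8\varepsilon .
\]
This proves Item~2.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor-mod}]
In view of Theorems~\ref{th-upper} and~\ref{th-lower}, only the bound $2\varepsilon$ needs proof. The space $(C_{2\varepsilon})^k$ has diameter $2\varepsilon$, so it is within distance $\varepsilon$ of the one-point space, whose capture radius is zero. Its own capture radius is at least $2\varepsilon$ by Lemmas~\ref{lem-refuge} and~\ref{lem-evasion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-graph}]
By continuity, there is $\eta\in(0,\varepsilon)$ such that
\[
\sqrt{8T(\varepsilon-\eta)}-8(\varepsilon-\eta)-\Delta(T,\eta)\ge\sqrt{8T\varepsilon}-9\varepsilon .
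\]
Let $X$ be the space that Theorem~\ref{th-lower} gives for $\varepsilon-\eta$. By Lemma~\ref{lem-gh}, there is a finite connected metric graph $G$ with $\dgh(G,X)\le\eta$. Then $\dgh(G,Y)\le\varepsilon$, and Theorem~\ref{th-upper} yields
\[
r_k(G,T)\ge r_k(X,T)-\Delta(T,\eta)\ge r_k(Y,T)+\sqrt{8T\varepsilon}-9\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-inf}]
Take the spaces $W(1,1,\delta)$. Topologically, each is a cylinder with one boundary circle collapsed to a point, that is, a closed disc. Lemma~\ref{lem-tower} gives $|d_\delta-d_0|\le\delta$. For $\delta>0$, Lemma~\ref{lem-pursuit} gives $0$-capture by the time $2+1/(2\delta)$. Lemmas~\ref{lem-refuge} and~\ref{lem-evasion} give $r_1\bigl(W(1,1,0),\infty\bigr)\ge1$.
\end{proof}

\end{document}
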